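# Portfolio Choice among M Classes with d Factors: The Sharp Worst-Case Minimax Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

An investor uses $n$ observed returns to choose among $M$ portfolio classes. In a regular parametric model in which classes can tie, Kato (2026) shows that the minimax expected utility regret is asymptotic to $\Gamma/\sqrt n$. The constant $\Gamma$ is defined by a Gaussian game, which he solves in closed form for two classes. We determine how large $\Gamma$ can be when the estimation errors consist of $d$ common factors, with loadings of norm at most $\sigma$, and an independent residual whose expected maximum is at most $\eta$. For all $d\ge1$ and $M\ge2$, we prove
$$\Gamma\le\sigma\sqrt{d\,x(1-x)}+\eta,\qquad x=\max\{M^{-2/d},1/2\}.$$
We also construct regular models, with arbitrarily small $\eta$, in which this bound is attained up to a factor $1-o(1)$ as $d$ and $M$ tend to infinity at any relative rate. To leading order, the worst-case cost of adding classes therefore stops growing at $M=2^{d/2}$. The upper bound follows from a differential inequality for the entropy of Gaussian mixtures, and the lower bound from random spherical codes. The construction also shows that Kato's formula for the minimax constant is false without his rank condition.

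## 1 Introduction

This paper concerns the utility that an investor loses by using data to decide which assets to hold. Kato (2026) writes the feasible set as a union of convex portfolio classes and proposes the Expected Utility Regret (EUR) rule. When classes can tie, the choice of class dominates the worst-case regret, and the EUR rule attains the smallest possible leading constant $\Gamma$.

That result leaves the size of $\Gamma$ open. With three or more tied classes, $\Gamma$ is approached through a linear program whose size is exponential in the number of classes. The explicit bounds for many classes in the same paper (Theorems 3.2 and B.2) do not identify a constant. Yet the restrictions that motivate portfolio classes, such as a limit on the number of assets held, create many classes exposed to the same few sources of risk. We ask what regret can be guaranteed from the number of classes and the number of factors, and we show that the guarantee cannot be improved.

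### 1.1 Contributions

Our main result, Theorem 4.4, identifies the largest minimax constant under a factor structure. In units of the loading bound, and with a negligible residual, it is asymptotic to
$$\Psi(d,M)=\begin{cases}\sqrt{d\,M^{-2/d}\,(1-M^{-2/d})},&M\le2^{d/2},\\[2pt] \sqrt d/2,&M\ge2^{d/2}.\end{cases}\tag{1}$$
The upper bound holds for every $d$ and $M$. The lower bound applies to every randomized portfolio choice rule and matches as $d,M\to\infty$. It is proved in finite-support models that satisfy all of Kato's regularity conditions.

The main tool is Lemma 3.1. It bounds the correlation between Gaussian noise and the posterior mean of a vector that takes $M$ values, whatever other uncertainty the signal contains.

We then draw three consequences for the EUR rule.

1. Selecting the largest estimate has the worst-case constant $\sqrt{d(1-M^{-2/d})}$ asymptotically. The Gaussian comparison used by the EUR rule can therefore reduce regret by a factor approaching two. The gains in Kato's three-class computations are at most about 3%.
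2. When $M\ge2^{d/2}$ and the loadings are known, one quadratic program in $M$ variables achieves the bound (1) at every sample size.
3. The rank condition in Kato's minimax theorem cannot be removed. Without it, his formula can exceed the true constant by a factor of $1.66$.

### 1.2 Related Literature

**Selection among Gaussian means.** With independent errors of equal variance, the optimality of the largest observation goes back to Bahadur (1950). Russo and Zou (2016) bound the noise in a selected coordinate by mutual information, which gives the familiar value $\sqrt{2\log M}$. Formula (1) is asymptotic to this value when $\log M=o(d)$.

**Gaussian width.** The closest results concern linear payoffs. Maiti, Xu and Jamieson (2026) bound the minimax simple regret of a fixed design below by about $0.207$ times the Gaussian width of the action set. Yang and Yuan (2026, Proposition 2.1) place the minimax regret between $1-1/\sqrt2$ and $2$ times the width. These bounds determine the order of the quantity we study. To our knowledge, its leading constant and the transition at $M=2^{d/2}$ have not been identified before. Corollary 4.5 states our result in the setting of linear payoffs.

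**Posterior sampling.** We bound a minimax value by applying posterior sampling to an arbitrary prior. This strategy comes from Russo and Van Roy (2016) and Bubeck et al. (2015).

**Entropy in Gaussian channels.** Derivatives of mutual information in a Gaussian channel are computed by Guo, Shamai and Verdú (2005) and Payaró and Palomar (2009). Aishwarya and Li (2025) study entropy as the centers of a Gaussian mixture move. Dimension enters our argument through a trace inequality, as in Villani's (2000) proof of the concavity of entropy power (Costa, 1985). Our lower bound uses the spherical codes of Shannon (1959) and the converse argument of Verdú and Han (1994).

Section 2 sets up the problem, and Section 3 states the entropy bound. Section 4 gives the minimax constant, Section 5 its consequences, and Section 6 concludes. The remaining proofs are in the appendices.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\varphi$ for the density of $N(0,I_d)$. Logarithms are natural. Throughout, $d\ge1$ and $M\ge2$. Limits in $n$ are taken with the model fixed, before any limit in $d$ or $M$.

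## 2 Setup

### 2.1 Return and Portfolio Class

The investor observes $n$ independent return vectors with distribution $P_\theta$, where $\theta\in\Theta\subset\mathbb R^p$. The feasible set is a union of classes $\mathcal W_1,\dots,\mathcal W_M$. For initial wealth $x_0$ and utility $U$, put
$$V_\theta(w)=\mathbb E_\theta[U(x_0+w^\top R)],\qquad B_m(\theta)=\max_{w\in\mathcal W_m}V_\theta(w).$$
Let $A(\theta)=\arg\max_mB_m(\theta)$, and let $\mathcal T=\{\theta\in\Theta:|A(\theta)|\ge2\}$ be the set of ties. We call a model *regular* if it satisfies Assumption 3.2 of Kato (2026), which is the following.

**Assumption 2.1 (Regular model).** The set $\Theta$ is the closure of a bounded open set with piecewise $C^2$ boundary, and it lies in the interior of a compact set $\Theta^+$.

- (i) Returns have densities with respect to a finite measure on a bounded set. Near $\Theta^+$, the densities are bounded above and away from zero and have four continuous, uniformly bounded derivatives in $\theta$. On $\Theta^+$, the model is identifiable and the Fisher information $I_\theta$ is uniformly positive definite.
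- (ii) The classes are compact and convex, and $U$ is increasing, concave and $C^4$ near the attainable wealth levels. In a class that is not a singleton, $V_\theta$ is uniformly strongly concave and its maximizer stays away from the relative boundary, for $\theta\in\Theta^+$.
- (iii) At a tie, the optimal classes have distinct optimizers. With $m_0=\min A(\theta)$, the gradients $\nabla(B_m-B_{m_0})(\theta)$, $m\in A(\theta)\setminus\{m_0\}$, are linearly independent.
- (iv) At a tie on $\partial\Theta$, the boundary is smooth and its normal lies outside the span of those gradients.

We refer to (iii) and (iv) together as the rank condition.

### 2.2 Expected Utility Regret

The minimax expected utility regret is
$$\mathcal V_n=\inf_{\widehat w_n}\sup_{\theta\in\Theta}\mathbb E_\theta\Big[\max_mB_m(\theta)-V_\theta(\widehat w_n)\Big],$$
where $\widehat w_n$ ranges over all randomized portfolio choice rules.

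### 2.3 Gaussian Comparison

Fix a set $C$ of classes with reference class $m_0$. In the Gaussian comparison with covariance $\Omega$, one observes $X\sim N(\mu,\Omega)$ with coordinates indexed by $C\setminus\{m_0\}$, and selects $\widehat m\in C$, possibly at random. With $\mu_{m_0}=X_{m_0}=0$, the value of the comparison is
$$\gamma_C(\Omega)=\inf_{\widehat m}\sup_{\mu\in\mathbb R^{|C|-1}}\mathbb E\Big[\max_{m\in C}\mu_m-\mu_{\widehat m}\Big].\tag{2}$$
For $\theta\in\mathcal T$, let $\Omega(\theta)$ have the entries $\nabla(B_m-B_{m_0})^\top I_\theta^{-1}\nabla(B_\ell-B_{m_0})$ for $m,\ell\in A(\theta)\setminus\{m_0\}$, and put
$$\Gamma=\sup_{\theta\in\mathcal T}\gamma_{A(\theta)}(\Omega(\theta)).\tag{3}$$
Both definitions also make sense for singular covariances. We use two results of Kato (2026).

- **(K1)** In a regular model with $\mathcal T\ne\varnothing$, we have $\sqrt n\,\mathcal V_n\to\Gamma$, and the EUR rule attains this limit (Theorem 5.4).
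- **(K2)** For positive definite $\Omega$, the value $\gamma_C(\Omega)$ is the supremum of the Bayes regrets over finitely supported priors on $\mu$ (Appendix I.4). This is an instance of the minimax theorem.

### 2.4 Factor Structure

A covariance $\Omega$ has *factor structure* $(d,\sigma,\eta)$ if it is the covariance of $(G_m-G_{m_0})_{m\in C\setminus\{m_0\}}$, where
$$G_m=\sigma u_m^\top Z+e_m,\qquad\|u_m\|\le1,\qquad\mathbb E\max_{m\in C}e_m\le\eta.\tag{4}$$
Here $Z\sim N(0,I_d)$, and $(e_m)_{m\in C}$ is a centered Gaussian vector independent of $Z$. A return model has this factor structure if $\Omega(\theta)$ has it at every tie. The loadings $u_m$ may depend on $\theta$.

The condition restricts only the estimation errors. The means in (2) remain unrestricted, so a class can have an advantage unrelated to its factor exposure.

## 3 Analysis of Estimation Error and Regret

Suppose that $\mu$ is drawn from a prior and that $J$ is the best class. Posterior sampling selects a class $J'$ from the conditional distribution of $J$ given $X$. Then $(J,X)$ and $(J',X)$ have the same distribution, so $\mathbb EX_J=\mathbb EX_{J'}$. Also $\mathbb EG_J=0$, since $J$ is independent of the noise. Substituting $X_m=\mu_m+G_m-G_{m_0}$ gives
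$$\mathbb E[\mu_J-\mu_{J'}]=\mathbb EG_{J'}\le\sigma\,\mathbb E\big[Z^\top\mathbb E[u_J\mid X]\big]+\eta.\tag{5}$$
Regret is thus controlled by how closely a posterior mean can follow the noise. The next lemma bounds this quantity.

**Lemma 3.1 (Correlation of a posterior mean with the noise).** *Let $J$ take values in $\{1,\dots,M\}$, and let $u_1,\dots,u_M$ lie in the unit ball of $\mathbb R^d$. Let $\vartheta$ be any random vector in $\mathbb R^d$, and let $Z\sim N(0,I_d)$ be independent of $(J,\vartheta)$. Then*
$$\mathbb E\big[Z^\top\mathbb E[u_J\mid\vartheta+Z]\big]\le\Psi(d,M).\tag{6}$$

The proof, in Appendix A, follows the mutual information $\mathsf I(s)$ between $J$ and $\vartheta+su_J+Z$ as $s$ varies over $\mathbb R$. The left side of (6) is $\mathsf I'(0)$. If $v(s)$ is the mean squared error of the posterior mean of $u_J$, we show that
$$\mathsf I''\le v-\frac2d(\mathsf I')^2,\qquad(\mathsf I')^2\le d\,v(1-v).\tag{7}$$
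Eliminating $v$ limits how fast $\mathsf I'$ can increase. Hence $\mathsf I$ must rise by a definite amount before its slope reaches a given level. Because $\mathsf I$ stays between $0$ and $\log M$, the slope is bounded.

## 4 Minimax Optimality

### 4.1 Minimax Lower Bound

The difficult instances use slightly more loading vectors than can be decoded from a Gaussian observation.

**Lemma 4.1 (Difficult loadings).** *For every $\varepsilon>0$ there is $k_\varepsilon$ with the following property. Let $d,M\ge k_\varepsilon$ and $N=\min\{M,\lfloor2^{d/2}\rfloor\}$. There are unit vectors $u_1,\dots,u_N\in\mathbb R^d$ and $a>0$ such that, if $J$ is uniform on $\{1,\dots,N\}$ and $Z\sim N(0,I_d)$ is independent of $J$, every randomized choice $\widehat J\in\{1,\dots,N\}$ based on $au_J+Z$ satisfies*
$$a\,\mathbb E\big[1-u_J^\top u_{\widehat J}\big]\ge(1-\varepsilon)\Psi(d,M).$$
*The vectors can be chosen so that $s\mapsto u_1^\top s$ is injective on $\{-1,1\}^d$.*

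We turn these vectors into a return model. Let $U$ be increasing and concave, and suppose that it is $C^4$ near $x_0$ with $U'(x_0)>0$. Complete the list with arbitrary unit vectors $u_{N+1},\dots,u_M$. The investor holds exactly one of $M$ assets, so every class is a singleton.

Let $S\in\{-1,1\}^d$ and $S'\in\{-1,1\}^M$ consist of independent signs with unknown mean vector $\theta\in\mathbb R^{d+M}$. For $\beta\in(0,1]$ and small $\sigma>0$, define the returns by
$$U(x_0+R_m)=U(x_0)+\sigma\,(u_m^\top S+\beta S'_m),\qquad m=1,\dots,M.\tag{8}$$
Take $\Theta=\{\theta:\|\theta\|\le1/4\}$ and $\Theta^+=[-1/2,1/2]^p$. We also allow $\beta=0$, in which case $S'$ and its means are omitted.

**Proposition 4.2 (Lower bound).** *Let $d,M\ge k_\varepsilon$. For all sufficiently small $\sigma>0$ and $\beta>0$, the model (8) is regular and has factor structure $(d,\sigma,\sigma\beta\sqrt{2\log M})$. Its constant (3) satisfies*
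$$\Gamma\ge(1-\varepsilon)\,\sigma\Psi(d,M).$$
*This inequality also holds when $\beta=0$.*

Both proofs are in Appendix B.

### 4.2 Worst-Case Upper Bound

**Proposition 4.3 (Upper bound).** *If $|C|\le M$ and $\Omega$ is positive definite with factor structure $(d,\sigma,\eta)$, then*
$$\gamma_C(\Omega)\le\sigma\Psi(d,M)+\eta.$$

The proof, in Appendix C, conditions on the part of the observation that the factors cannot affect and then applies Lemma 3.1 to (5).

### 4.3 The Sharp Constant

**Theorem 4.4 (Largest minimax constant under a factor structure).**

*(a) Every regular model with at most $M$ classes, at least one tie, and factor structure $(d,\sigma,\eta)$ satisfies*
$$\lim_{n\to\infty}\sqrt n\,\mathcal V_n\le\sigma\Psi(d,M)+\eta.$$
*The normalized worst-case regret of the EUR rule obeys the same bound in the limit.*

*(b) Let $\varepsilon>0$ and $d,M\ge k_\varepsilon$. Let $U$ be increasing and concave, and $C^4$ near $x_0$ with $U'(x_0)>0$. For every sufficiently small $\sigma>0$ and every $\eta>0$, there is a regular model with utility $U$, $M$ classes, and factor structure $(d,\sigma,\eta)$ in which*
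$$\lim_{n\to\infty}\sqrt n\,\mathcal V_n\ge(1-\varepsilon)\,\sigma\Psi(d,M).$$

Part (a) follows from (K1) and Proposition 4.3. Part (b) follows from (K1) and Proposition 4.2, with $\beta$ so small that $\sigma\beta\sqrt{2\log M}\le\eta$.

### 4.4 Discussion

The transition in (1) has a simple explanation. In Lemma 4.1, write $a=\tau\sqrt d$. The best class remains hidden as long as $\frac d2\log(1+\tau^2)$ is below $\log N$. Near that threshold, the investor still recovers a fraction $\tau^2/(1+\tau^2)$ of the best payoff by choosing a correlated class. The regret is therefore about $\sqrt d\,\tau/(1+\tau^2)$. More classes allow a larger $\tau$, but this expression peaks at $\tau=1$, which corresponds to $2^{d/2}$ classes.

The upper bound is informative at moderate sizes. For $M=120$ and $d=9$, it equals $1.5$, whereas $\sqrt{2\log M}\approx3.09$. Sharpness is asymptotic. For two classes and no residual, Kato's Lemma 5.1 gives a constant of at most about $0.34\sigma$.

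The same formula holds when the means are restricted to be linear in the loadings. For a polytope $P\subset\mathbb R^d$, let $\mathfrak R(P)$ be the minimax regret, over $\vartheta\in\mathbb R^d$, of maximizing $\vartheta^\top w$ over $w\in P$ after observing $Y\sim N(\vartheta,I_d)$.

**Corollary 4.5 (Linear optimization over polytopes).** *The supremum of $\mathfrak R(P)$ over polytopes in the unit ball with at most $M$ vertices is at most $\Psi(d,M)$. It equals $(1-o(1))\Psi(d,M)$ as $d,M\to\infty$.*

*Proof.* Choosing a point of $P$ is equivalent to choosing a vertex $u_m$ at random, so Lemma 4.1 gives the lower bound. For the upper bound, add independent $N(0,\beta^2)$ noise to each $u_m^\top Y$. The differences then have a positive definite covariance with factor structure $(d,1,\beta\sqrt{2\log M})$. Apply Proposition 4.3 and let $\beta\downarrow0$. ∎

## 5 Relationship to Existing Rules and Assumptions

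The proofs for this section are in Appendix D.

### 5.1 Selecting the Largest Estimate

Put $\Psi_0(d,M)=\sqrt{d(1-M^{-2/d})}$. This is the classical rate-distortion bound on the Gaussian width of $M$ points in the unit ball.

**Proposition 5.1 (Worst case of the largest estimate).** *In a Gaussian comparison of $M$ classes with factor structure $(d,\sigma,\eta)$, selecting the largest $X_m$ has regret at most $\sigma\Psi_0(d,M)+\eta$. Conversely, fix $\varepsilon>0$ and let $d$ and $M$ be sufficiently large. For all $\sigma,\eta>0$, there are a positive definite covariance with this factor structure and a mean vector at which that rule has regret at least $(1-\varepsilon)\sigma\Psi_0(d,M)$.*

Proposition 4.3 applies to the same covariance. As $\eta\downarrow0$, the optimal Gaussian comparison therefore improves on the largest estimate there by a factor of at least $(1-\varepsilon)\Psi_0/\Psi$, where
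$$\frac{\Psi_0(d,M)}{\Psi(d,M)}=\begin{cases}M^{1/d},&M\le2^{d/2},\\[2pt]2\sqrt{1-M^{-2/d}},&M\ge2^{d/2}.\end{cases}$$
The ratio tends to two when $\log M/d\to\infty$. At the rate $n^{-1/2}$, this corresponds to four times as many observations.

### 5.2 A Quadratic Program for Many Classes

For $M\ge2^{d/2}$, an explicit rule achieves the bound (1). It penalizes the average factor exposure of a randomized choice. Quadratic penalties are used in a similar way in stability arguments (Shalev-Shwartz et al., 2010) and in Q-aggregation (Dai, Rigollet and Zhang, 2012).

**Proposition 5.2 (A finite-sample rule).** *Suppose that estimates of the class values satisfy $\widehat B_m=B_m+\xi_0+\sigma u_m^\top\xi+e_m$. Assume that $\sigma$ and the $u_m$ are known, and that $\|u_m\|\le1$, $\mathbb E\xi=0$, $\mathbb E\|\xi\|^2\le d/n$ and $\mathbb Ee_m=0$. Draw $\widehat m$ from a probability vector $q$ that maximizes*
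$$\sum_mq_m\widehat B_m-\frac\sigma2\sqrt{\frac dn}\,\Big\|\sum_mq_mu_m\Big\|^2.$$
*Then*
$$\mathbb E\big[\max_mB_m-B_{\widehat m}\big]\le\frac\sigma2\sqrt{\frac dn}+\mathbb E\max_me_m.$$

No distributional form is needed. Sample average utilities in the model (8) satisfy these conditions with $\mathbb E\max_me_m\le\sigma\beta\sqrt{M/n}$. By Proposition 4.2 and (K1), no rule can replace $1/2$ by a smaller constant valid for all $d$ and $M$.

### 5.3 The Rank Condition

Formula (3) remains meaningful when the gradients at a tie are linearly dependent. One might therefore expect (K1) to extend to that case by continuity. It does not.

**Proposition 5.3 (The rank condition cannot be removed).** *Fix $\varepsilon>0$ and let $d$ be sufficiently large. There is a list of unit vectors for which the model (8), with small $\sigma>0$, has the following properties.*

- *For every sufficiently small $\beta>0$, it is regular and $\lim_n\sqrt n\,\mathcal V_n\ge(1-\varepsilon)\sigma\sqrt d/2$.*
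- *For $\beta=0$, it satisfies parts (i) and (ii) of Assumption 2.1, and (3) gives $\Gamma\ge(1-\varepsilon)\sigma\sqrt d/2$. However, $\sqrt n\,\mathcal V_n\le\sigma(0.301\sqrt d+3)$ for every $n$.*

For small $\varepsilon$ and large $d$, the two constants differ by a factor of more than $1.66$. An arbitrarily small asset-specific parameter lets a chosen subset of the assets be better than the rest by a large multiple of $n^{-1/2}$. That subset can be harder to choose from than the full list.

## 6 Conclusion

In regular models with $M$ classes, $d$ factors and a negligible residual, the largest minimax constant is asymptotic to $\sigma\Psi(d,M)$ as $d,M\to\infty$. The EUR rule always meets this guarantee, and no rule can offer a smaller leading constant over all such models.

The result concerns the worst loadings in a ball. It does not evaluate $\Gamma$ for every covariance. We have not determined the sharp constant for fixed $d$ or for loadings confined to a general ellipsoid. We also have no simple rule that attains (1) throughout the range $M<2^{d/2}$.

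## A Proof of the Entropy Bound

We prove Lemma 3.1. Write $T=u_J$.

### A.1 Reduction to Finite Support

Choose finitely valued functions $\vartheta^{(r)}$ of $\vartheta$ that converge to $\vartheta$ pointwise. The corresponding posterior means are
$$g_r(y)=\frac{\mathbb E[T\varphi(y-\vartheta^{(r)})]}{\mathbb E[\varphi(y-\vartheta^{(r)})]}.$$
By bounded convergence, $g_r(y_r)\to\mathbb E[T\mid\vartheta+Z=y]$ whenever $y_r\to y$. Since $\|g_r\|\le1$, dominated convergence shows that $\mathbb E[Z^\top g_r(\vartheta^{(r)}+Z)]$ tends to the left side of (6). We may therefore assume that $(T,\vartheta)$ takes finitely many values $(t_k,\vartheta_k)$, with probabilities $\pi_k$.

### A.2 Two Derivatives of the Mutual Information

For $s\in\mathbb R$, the vector $Y_s=\vartheta+sT+Z$ has density
$$p(y)=\sum_k\pi_k\varphi(z_k),\qquad z_k=y-\vartheta_k-st_k.$$
Given $J$, changing $s$ only translates $Y_s$, so the conditional entropy of $Y_s$ given $J$ does not depend on $s$. Hence the mutual information between $J$ and $Y_s$ satisfies
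$$\mathsf I(s)=-\int p\log p+\text{constant},\qquad0\le\mathsf I(s)\le\log M.\tag{9}$$

Conditionally on $Y_s=y$, define
$$g=\mathbb E[T\mid y],\qquad\zeta=\mathbb E[Z\mid y],$$
$$\Sigma_T=\operatorname{Cov}(T\mid y),\qquad\Sigma_Z=\operatorname{Cov}(Z\mid y),\qquad D=-\operatorname{Cov}(T,Z\mid y).$$
The posterior weights $q_k=\pi_k\varphi(z_k)/p$ satisfy $\nabla q_k=-q_k(z_k-\zeta)$. With the convention $(\nabla g)_{ij}=\partial_jg_i$, this gives
$$\nabla\log p=-\zeta,\qquad\nabla\zeta=I_d-\Sigma_Z,\qquad\nabla g=D.\tag{10}$$
The derivatives of $g$ are bounded, $\zeta$ and $\log p$ grow at most polynomially, and $p$ and its derivatives have Gaussian tails. These bounds are uniform for $s$ in compact sets. They justify each differentiation under the integral and each integration by parts below.

For a vector field $f$, put $\delta f=f^\top\zeta-\operatorname{div}f$. Integration by parts gives, for scalar $\psi$,
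$$\mathbb E[\psi\,\delta f]=\mathbb E[f^\top\nabla\psi],\qquad\text{and in particular}\quad\mathbb E[\delta f]=0.\tag{11}$$
Since $\partial_s\varphi(z_k)=-t_k^\top\nabla\varphi(z_k)$, we have
$$\partial_sp=-\operatorname{div}(pg)=p\,\delta g,\qquad\partial_s^2p=\sum_{i,j}\partial_i\partial_j\big[p\,(\Sigma_T+gg^\top)_{ij}\big].$$

Write $c(s)=\mathsf I'(s)$. By (9)–(11),
$$c=-\mathbb E[\log p\;\delta g]=\mathbb E[g^\top\zeta]=\mathbb E[\operatorname{tr}D].\tag{12}$$
In particular, $c(0)=\mathbb E[Z^\top g(Y_0)]$ is the left side of (6). Differentiating (9) twice gives
$$c'=-\int\partial_s^2p\,\log p-\int\frac{(\partial_sp)^2}p=\mathbb E\operatorname{tr}\big[(\Sigma_T+gg^\top)(I_d-\Sigma_Z)\big]-\mathbb E[(\delta g)^2].$$

To evaluate the last term, use the identities
$$g^\top\nabla(g^\top\zeta)=(Dg)^\top\zeta+g^\top(I_d-\Sigma_Z)g,\qquad\operatorname{div}(Dg)=\operatorname{tr}(D^2)+g^\top\nabla\operatorname{div}g.$$
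Together they give
$$g^\top\nabla(\delta g)=\delta(Dg)+\operatorname{tr}(D^2)+g^\top(I_d-\Sigma_Z)g.$$
By (11), the expectation of the left side is $\mathbb E[(\delta g)^2]$, and $\mathbb E[\delta(Dg)]=0$. The terms $g^\top(I_d-\Sigma_Z)g$ in the expression for $c'$ therefore cancel, leaving
$$c'=v-\mathbb E\big[\operatorname{tr}(\Sigma_T\Sigma_Z)+\operatorname{tr}(D^2)\big],\qquad v=\mathbb E\operatorname{tr}\Sigma_T\in[0,1].\tag{13}$$

### A.3 The Two Inequalities in (7)

Fix $y$. Let $P$ have the columns $\sqrt{q_k}(t_k-g)$, and let $Q$ have the columns $-\sqrt{q_k}(z_k-\zeta)$. Then
$$\Sigma_T=PP^\top,\qquad\Sigma_Z=QQ^\top,\qquad D=PQ^\top.$$
Let $\lambda_1,\dots,\lambda_d\in\mathbb C$ be the eigenvalues of $D$. The matrix $Q^\top P$ has the same nonzero eigenvalues, so Schur's inequality gives
$$\operatorname{tr}(\Sigma_T\Sigma_Z)=\|Q^\top P\|_F^2\ge\sum_i|\lambda_i|^2.$$
Because $|\lambda|^2+\operatorname{Re}(\lambda^2)=2(\operatorname{Re}\lambda)^2$, it follows that
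$$\operatorname{tr}(\Sigma_T\Sigma_Z)+\operatorname{tr}(D^2)\ge2\sum_{i=1}^d(\operatorname{Re}\lambda_i)^2\ge\frac2d(\operatorname{tr}D)^2.$$
Jensen's inequality, (12) and (13) now yield
$$c'\le v-2c^2/d.\tag{14}$$

For the second inequality, put $F=\mathbb E\|\zeta\|^2$. By (12),
$$c=\mathbb E[g^\top\zeta]=-\mathbb E[(T-g)^\top(Z-\zeta)].$$
We have $\mathbb E\|g\|^2\le1-v$ and $\mathbb E\|Z-\zeta\|^2=d-F$. Applying Cauchy–Schwarz to the two expressions for $c$ gives $c^2\le(1-v)F$ and $c^2\le v(d-F)$. Multiply the first by $v$ and the second by $1-v$, and add:
$$c^2\le d\,v(1-v).\tag{15}$$

### A.4 Integration

By (15), $|c|\le\sqrt d/2$. This proves the lemma when $M\ge2^{d/2}$, so assume that $M<2^{d/2}$. For $0\le c\le\sqrt d/2$, define
$$x(c)=\tfrac12\Big(1+\sqrt{1-4c^2/d}\Big),\qquad\ell(c)=-\tfrac d2\log x(c).$$
Thus $x(c)$ is the larger root of $d\,x(1-x)=c^2$. The function $\ell$ is continuous and strictly increasing, with $\ell(0)=0$ and $\ell(\Psi(d,M))=\log M$. For $0<c<\sqrt d/2$, implicit differentiation gives
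$$\ell'(c)=\frac c{x(2x-1)}.$$
By (15), $v\le x(c)$. Then (14) gives $c'\le x-2x(1-x)=x(2x-1)$. Hence
$$\frac{\mathrm d}{\mathrm ds}\ell(c(s))\le c(s)=\mathsf I'(s)\qquad\text{whenever }0<c(s)<\sqrt d/2.\tag{16}$$

Suppose that $c(0)>\Psi(d,M)$. Fix $b_2\in(\Psi(d,M),c(0))$ and $b_1\in(0,b_2)$. Since $\mathsf I$ is bounded, there is $s_0<0$ with $c(s_0)<b_1$. Let $s_2$ be the first time after $s_0$ at which $c=b_2$, and let $s_1$ be the last time before $s_2$ at which $c=b_1$. On $[s_1,s_2]$ we have $b_1\le c\le b_2<\sqrt d/2$. By (16) and (9),
$$\ell(b_2)-\ell(b_1)\le\mathsf I(s_2)-\mathsf I(s_1)\le\log M.$$
Letting $b_1\downarrow0$ gives $\ell(b_2)\le\ell(\Psi(d,M))$, which contradicts the choice of $b_2$. ∎

## B Proofs of the Lower Bound

### B.1 Spherical Caps

Let $d\ge3$, and let $\rho$ be one coordinate of a uniform unit vector in $\mathbb R^d$. Its density is $\kappa_d(1-t^2)^{(d-3)/2}$, where $\kappa_d/\sqrt d$ is bounded away from zero. By a change of variables, $W=-\frac{d-1}2\log(1-\rho^2)$ has density
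$$\frac{2\kappa_d}{d-1}\,\frac{e^{-w}}{t(w)},\qquad t(w)=\sqrt{1-e^{-2w/(d-1)}}\le\sqrt{\frac{2w}{d-1}}.$$
The ratio of this density to $e^{-w}$ is decreasing, so $W$ is stochastically smaller than a standard exponential variable. Integrating the density over $[w,w+1]$ gives a bound in the other direction. For an absolute constant $c_0>0$ and all $w\ge0$, we obtain
$$\Pr(|\rho|>t(w))\le e^{-w},\qquad\Pr(\rho>t(w))\ge\frac{c_0e^{-w}}{\sqrt{w+1}}.\tag{17}$$

### B.2 Proof of Lemma 4.1

All limits in this proof are taken as $\min\{d,M\}\to\infty$. Put
$$L=\log N,\qquad x_N=e^{-2L/d}\ge\tfrac12,\qquad L_0=L-L^{3/4}.$$
Define $\tau\in(0,1]$ by $\frac d2\log(1+\tau^2)=L_0$, and let $a=\tau\sqrt d$. Since $L_0/L\to1$ and $2L/d\le\log2$, we have $\tau^2=(1-o(1))(1/x_N-1)$. Therefore
$$a\,x_N=(1-o(1))\Psi(d,N)=(1-o(1))\Psi(d,M).\tag{18}$$
The last step holds because either $N=M$ or $x_N\to1/2$.

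Draw $u_1,\dots,u_N$ independently and uniformly from the unit sphere, and let $Y=au_J+Z$. Put $y=Y/\|Y\|$, $\rho_j=u_j^\top y$ and $u_j^\perp=u_j-\rho_jy$. Given the vectors and $Y$, the posterior probabilities of $J$ are $\pi_j\propto\exp(a\|Y\|\rho_j)$. Let $\bar u=\sum_j\pi_ju_j$. The Bayes regret, averaged over the vectors, is $a(1-\mathbb E\max_ju_j^\top\bar u)$. Splitting $\bar u$ along $y$ gives
$$\max_ju_j^\top\bar u\le\max_j\rho_j^2+\Big\|\sum_j\pi_ju_j^\perp\Big\|.\tag{19}$$

**The first term.** Given $J$, the vectors $u_j$ with $j\ne J$ are independent of $Y$. Apply (17) with $w=L+\sqrt d$ and take a union bound. With probability at least $1-e^{-\sqrt d}$,
$$\max_{j\ne J}\rho_j^2\le1-e^{-2(L+\sqrt d)/(d-1)}=1-x_N+o(1).$$
For the true index, the law of large numbers gives $\rho_J^2=\tau^2/(1+\tau^2)+o_P(1)$, uniformly in $\tau\le1$. Moreover, $\tau^2/(1+\tau^2)\le1-x_N$. Since every $\rho_j^2$ is at most one,
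$$\mathbb E\max_j\rho_j^2\le1-x_N+o(1).\tag{20}$$

**The second term.** The density $\varphi(Y-au_J)$ depends on the vectors only through $\rho_J$. Hence, given $Y$, $J$ and $(\rho_j)$, the vectors $u_j^\perp$ are independent and centered, while the $\pi_j$ are fixed. It follows that
$$\mathbb E\Big\|\sum_j\pi_ju_j^\perp\Big\|^2\le\mathbb E\sum_j\pi_j^2=\mathbb E\pi_J.$$
Let $f$ be the density of $N(0,(1+\tau^2)I_d)$, and put $\Lambda_j=\varphi(Y-au_j)/f(Y)$. For $\lambda>0$, the identity $\sum_j\pi_j=1$ gives
$$\mathbb E\big[\pi_J\mathbf 1\{\Lambda_J\le\lambda\}\big]=\frac1N\,\mathbb E\int f\sum_j\Lambda_j\pi_j\mathbf 1\{\Lambda_j\le\lambda\}\le\frac\lambda N,$$
where the integral is over the value of $Y$. Direct calculation gives
$$\log\Lambda_J=L_0+\frac{\tau^2(d-\|Z\|^2)+2a\,u_J^\top Z}{2(1+\tau^2)}.$$
This variable has mean $L_0$ and variance $\frac d2\big(1-(1+\tau^2)^{-2}\big)\le2L_0$. Taking $\log\lambda=L-L^{3/4}/2$ and applying Chebyshev's inequality yields
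$$\mathbb E\pi_J\le8L^{-1/2}+\exp(-L^{3/4}/2)\to0.\tag{21}$$

By (19)–(21), the averaged Bayes regret is at least $a(x_N-o(1))$. Since $x_N\ge1/2$, this equals $(1-o(1))\Psi(d,M)$ by (18). With positive probability, the vectors have Bayes regret at least this average. The injectivity requirement holds almost surely, so some realization has both properties. ∎

### B.3 Proof of Proposition 4.2

**Regularity.** Take $\sigma$ so small that the values $U(x_0)\pm\sigma(\sqrt d+1)$ are attained inside an open interval on which $U$ is $C^4$ and strictly increasing. Then (8) defines the returns. If $\beta$ is less than half the smallest gap between the values $u_1^\top s$, $s\in\{-1,1\}^d$, then $R_1$ determines $S$. The returns then also determine $S'$.

Observing $R$ is thus equivalent to observing the signs. Their probabilities are positive polynomials in $\theta$ near $\Theta^+$, and $I_\theta^{-1}=\operatorname{diag}(1-\theta_i^2)$. This gives part (i) of Assumption 2.1. Part (ii) holds because the classes are singletons. Both statements also hold for $\beta=0$.

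For $\beta>0$, let $t_m\in\mathbb R^{d+M}$ consist of $u_m$ followed by $\beta$ times the $m$th coordinate vector. Then $B_m(\theta)=U(x_0)+\sigma t_m^\top\theta$. The $t_m$ are linearly independent, which gives (iii). At a tie on $\partial\Theta$, the normal $\theta\ne0$ is orthogonal to $t_m-t_{m_0}$ for every optimal $m$, which gives (iv).

**Factor structure.** The matrix $\Omega(\theta)$ is the covariance of the differences of $\sigma t_m^\top I_\theta^{-1/2}\xi$, where $\xi$ is standard normal. The first $d$ coordinates give loadings of norm at most one in (4). The other coordinates give independent residuals with variances at most $\sigma^2\beta^2$, whose expected maximum is at most $\sigma\beta\sqrt{2\log M}$.

**The value at $\theta=0$.** At this point all classes tie. Let $\vartheta=au_J$ as in Lemma 4.1, and assign the classes the means
$$\sigma\big(u_m^\top\vartheta-2a\mathbf 1\{m>N\}\big),$$
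measured relative to the reference class. The observation is then a function of $\vartheta+Z$ and independent noise.

Since $|u_m^\top\vartheta|\le a$, a class with $m>N$ is never better than class 1, so we may restrict attention to choices $\widehat J\le N$. The regret of such a choice is $\sigma a(1-u_J^\top u_{\widehat J})$. Lemma 4.1 gives $\Gamma\ge(1-\varepsilon)\sigma\Psi(d,M)$. This paragraph does not use $\beta>0$. ∎

## C Proof of the Upper Bound

We prove Proposition 4.3. By (K2), it suffices to bound the regret of posterior sampling under an arbitrary finitely supported prior. Let $J$ be the smallest index maximizing $\mu_m$. By (5), we must show that $\mathbb E[Z^\top\mathbb E[u_J\mid X]]\le\Psi(d,M)$.

Let $H$ have the rows $\sigma(u_m-u_{m_0})^\top$, and put $\mu'_m=\mu_m+e_m-e_{m_0}$. Then $X=\mu'+HZ$, and $(J,\mu')$ is independent of $Z$. With $H^+$ the Moore–Penrose inverse, define
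$$\vartheta=H^+\mu',\qquad b=\mu'-H\vartheta,\qquad Y=\vartheta+Z.$$
These variables satisfy
$$X=HY+b,\qquad b=X-HH^+X,\qquad Y=H^+X+(I_d-H^+H)Z.$$
Thus $(Y,b)$ carries the same information as $X$ together with $(I_d-H^+H)Z$. The latter vector is independent of $(J,X)$, so $\mathbb E[u_J\mid X]=\mathbb E[u_J\mid Y,b]$.

Conditionally on $b$, the vector $Z$ remains standard normal and independent of $(J,\vartheta)$. Apply Lemma 3.1 to this conditional distribution and average over $b$. ∎

## D Proofs for Section 5

### D.1 Proof of Proposition 5.1

If $\widehat m$ maximizes $X_m$ and $m^*$ maximizes $\mu_m$, then $\mu_{m^*}-\mu_{\widehat m}\le G_{\widehat m}-G_{m^*}$. The regret is therefore at most $\sigma\mathbb E\max_mu_m^\top Z+\eta$.

Let $J$ maximize $u_m^\top Z$, and put $\bar Z=\mathbb E[Z\mid J]$. The Gaussian distribution maximizes entropy for a given second moment, so the mutual information between $J$ and $Z$ is at least $-\frac d2\log(\mathbb E\|Z-\bar Z\|^2/d)$. It is also at most $\log M$. Hence $\mathbb E\|\bar Z\|^2\le d(1-M^{-2/d})$, and
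$$\mathbb E[u_J^\top Z]=\mathbb E[u_J^\top\bar Z]\le\Psi_0(d,M).$$

For the converse, take $u_1=0$ and draw $u_2,\dots,u_M$ independently and uniformly from the unit sphere. Put $L=\log M$ and $w=L-\sqrt L$. Then $(M-1)e^{-w}/\sqrt{w+1}\to\infty$. By (17), with probability tending to one,
$$\max_{m\ge2}\frac{u_m^\top Z}{\|Z\|}>t(w)\ge\sqrt{(1-L^{-1/2})(1-M^{-2/d})}.$$
The last inequality uses the concavity of $r\mapsto1-e^{-r}$. Also $\|Z\|/\sqrt d\to1$ in probability. For large $d$ and $M$, some realization of the vectors therefore satisfies
$$\Pr\Big(\max_{m\ge2}u_m^\top Z>b\Big)>1-\varepsilon/2,\qquad b=(1-\varepsilon/2)\Psi_0(d,M).$$
Give class 1 the mean zero and every other class the mean $-\sigma b$. Add independent residuals with a common positive variance, which makes $\Omega$ positive definite. If this variance is small enough, (4) holds and the largest estimate still belongs to an inferior class with probability above $1-\varepsilon/2$. The regret is then at least $(1-\varepsilon)\sigma\Psi_0(d,M)$. ∎

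### D.2 Proof of Proposition 5.2

Put $\lambda=\sqrt{d/n}$ and $\bar u=\sum_mq_mu_m$, and let $m^*$ maximize $B_m$. The directional derivative of the objective from $q$ toward the vertex $m^*$ is nonpositive, so
$$\widehat B_{m^*}-\sum_mq_m\widehat B_m\le\sigma\lambda\,\bar u^\top(u_{m^*}-\bar u).$$
Substituting the expression for $\widehat B_m$ gives
$$B_{m^*}-\sum_mq_mB_m\le\sigma\big[\lambda\bar u^\top(u_{m^*}-\bar u)+(\bar u-u_{m^*})^\top\xi\big]+\max_me_m-e_{m^*}.$$
The maximum of the bracket over $\bar u\in\mathbb R^d$ is $\|\lambda u_{m^*}-\xi\|^2/(4\lambda)$. Its expectation is at most $(\lambda^2+d/n)/(4\lambda)=\lambda/2$. ∎

### D.3 Proof of Proposition 5.3

Let $d\ge4$. Take the $\lfloor2^{d/2}\rfloor$ vectors of Lemma 4.1 and append a finite $1/d$-net of the unit sphere. Then $M\ge2^{d/2}$. Appendix B.3 and (K1) give every assertion except the upper bound for $\beta=0$.

For that bound, let $Y$ be $\sqrt n$ times the sample mean of $S$. Write $Y=\mu+\xi$, where $\mu=\sqrt n\,\theta$, $\mathbb E\xi=0$ and $\operatorname{Cov}(\xi)\preceq I_d$. Put $\nu(y)=y/\|y\|$, with $\nu(0)$ a fixed unit vector. We use the elementary inequality
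$$\|\nu(y)-\nu(y')\|\le2\|y-y'\|/\|y'\|,\qquad y'\ne0.\tag{22}$$

Hold the asset whose loading $\widehat u$ is nearest to $\nu(Y)$. This loading maximizes $u_m^\top Y$ and lies within $1/d$ of $\nu(Y)$. Let $r=\|\mu\|$. The regret is zero if $r=0$. Otherwise, an optimal loading $u^*$ lies within $1/d$ of $\nu(\mu)$, and the expected regret is $\sigma n^{-1/2}\mathbb E[\mu^\top(u^*-\widehat u)]$.

Suppose first that $r>d$. Since $Y^\top(\widehat u-u^*)\ge0$, inequality (22) gives
$$\mu^\top(u^*-\widehat u)\le\xi^\top(\widehat u-u^*)\le\|\xi\|\big(2/d+2\|\xi\|/r\big).$$
The expectation is at most $2/\sqrt d+2\le3$.

Suppose next that $0<r\le d$. Write $\xi=\xi_1\nu(\mu)+\xi_\perp$, with $\xi_\perp$ orthogonal to $\mu$. Applying (22) with $y'=\mu+\xi_\perp$, and then Jensen's inequality, gives
$$\mathbb E[\mu^\top\nu(Y)]\ge\mathbb E\frac{r^2}{\sqrt{r^2+\|\xi_\perp\|^2}}-2\mathbb E|\xi_1|\ge\frac{r^2}{\sqrt{r^2+d}}-2.$$
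Replacing $\nu(Y)$ by $\widehat u$ costs at most $r/d\le1$. With $\tau=r/\sqrt d$, we obtain
$$\mathbb E[\mu^\top(u^*-\widehat u)]\le\sqrt d\,\Big(\tau-\frac{\tau^2}{\sqrt{1+\tau^2}}\Big)+3.$$
The function in parentheses vanishes at zero and at infinity. Its only positive critical point satisfies $\tau^4+\tau^2=1$, and its value there is $0.3002\ldots<0.301$. The two cases cover every $\theta\in\Theta$, so $\sqrt n\,\mathcal V_n\le\sigma(0.301\sqrt d+3)$. ∎
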